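# Estimating location parameters of two exponential distributions with ordered scale parameters under several loss functions at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the scale parameters of two exponential populations satisfy $\sigma_1\le\sigma_2$, the usual estimators of the locations $\mu_1,\mu_2$ can be improved, but the known improvements depend on the loss. We ask whether one estimator can improve under a whole class of losses. For even convex losses, or for the losses $|t|^p$, $p\ge1$, the two populations behave in opposite ways. Every affine equivariant estimator of $\mu_2$ has an explicit common improvement. For $\mu_1$, the estimator $X_{1(1)}-cT_1$ has none, among all estimators, exactly when $2^{1/n_1}-1\le n_1c<1$, and two losses already force this. For an arbitrary family of convex losses of polynomial growth, we find the sharp thresholds for a common shift equivariant improvement. Under all even bowl-shaped losses, $X_{i(1)}-cT_i$ is admissible exactly when $0<n_ic<1$. This remains true when $\sigma_1/\sigma_2$ is known to take one of two values, and fails when it is known exactly.

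*Keywords:* Order restriction; universal domination; admissibility; Stein-type estimator; Blyth's method.

*MSC2020:* 62C15, 62F10, 62F30

## 1 Introduction

An ordering of the parameters is a common form of prior information in reliability and life testing. The resulting estimation problems are surveyed in [15] and [20]. In the two-parameter exponential model the location is a guarantee time, and the scales are ordered when one component is known to have the higher failure rate. A practitioner may be sure of this ordering without being able to name a loss function. It then matters whether the ordering still gives a better estimator of the guarantee time.

Let $X_{i1},\dots,X_{in_i}$, with $n_i\ge2$ and $i=1,2$, be independent samples from the densities
$$\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i},\qquad x>\mu_i,$$
where $\mu_i\in\mathbb R$ and $0<\sigma_1\le\sigma_2$ are unknown. Put
$$X_{i(1)}=\min_jX_{ij},\qquad T_i=\sum_j(X_{ij}-X_{i(1)}),\qquad N=n_1+n_2,\qquad \eta=\sigma_1/\sigma_2 .$$
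When $\mu_i$ is the target, we write
$$n=n_i,\quad \theta=n_i\mu_i,\quad \sigma=\sigma_i,\quad X=n_iX_{i(1)},\quad T=T_i .$$
Primes denote the same quantities for the other population, and $Y=(X',T')$. Then
$$X=\theta+\sigma U,\qquad T=\sigma V,\tag{1.1}$$
where $U\sim Exp(1)$, $V\sim Gamma(n-1,1)$ and $Y$ are independent. The symbol $G_m$ denotes a $Gamma(m,1)$ variable independent of $U$, and $k_m=2^{1/m}-1$.

We estimate $\theta$, with risk $R_L(\delta)=EL((\delta-\theta)/\sigma)$. Division by $n_i$ gives the corresponding estimator of $\mu_i$. An estimator is any measurable function of $(X,T,Y,\xi)$. Here $\xi$ collects the ancillary part of the data and any randomization, and is independent of $(X,T,Y)$. We call $\delta$ *shift equivariant* if $\delta-X$ does not depend on $X$.

The affine equivariant estimators are $\delta_k=X-kT$. They include:

- the maximum likelihood estimator, $k=0$;
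- the best affine equivariant estimator (BAEE) for squared error, $k=1/n$;
- the uniformly minimum variance unbiased estimator (UMVUE), $k=1/(n-1)$;
- the Pitman nearest equivariant estimator, $k=k_{n-1}$.

All losses are nonnegative and vanish at $0$. We use four classes.

- $\mathcal B$: even losses that are nondecreasing on $[0,\infty)$.
- $\mathcal C$: the convex members of $\mathcal B$.
- $\mathcal P$: the losses $|t|^p$, $p\ge1$.
- $\mathcal K$: convex losses, not necessarily even, that are positive off $0$ and grow at most polynomially.

**Definition 1.1.** An estimator $\delta$ is *no worse* than $\delta^0$ under a class $\mathcal L$ if $R_L(\delta)\le R_L(\delta^0)$ for all $L\in\mathcal L$ and all parameter values. It *$\mathcal L$-dominates* $\delta^0$ if, in addition, some inequality is strict. An estimator that is not $\mathcal L$-dominated is *$\mathcal L$-admissible*.

We first recall the work on a single loss. Vijayasree, Misra and Singh [21] improved the usual estimators of exponential parameters under order restrictions and quadratic loss. Patra, Petropoulos, Bajpai and Garg [14] treated the present model under a general bowl-shaped loss, using the methods of Stein [19], Brewster and Zidek [2] and Kubokawa [11]. The constants in their risk improvements change with the loss. They also gave improvements in generalized Pitman closeness and observed that these do not depend on the loss; see also Garg and Misra [5]. This contrast prompts our question. For one sample and quadratic loss, admissibility was studied by Rukhin and Strawderman [18] and Rukhin [17]. Recent papers treat powers of ordered exponential scales [13], scale and entropy in mixture models [10], and Pitman closest equivariant estimators [12].

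Estimation under a class of losses was considered by Brown [3] and Rukhin [16]. Hwang [6] introduced $\mathcal B$-domination under the name *universal domination*, and identified it with stochastic ordering of the absolute errors. Brown and Hwang [4] studied universal admissibility of least squares. When normal means are themselves ordered, universal improvements are available; see Kelly [9] and Hwang and Peddada [7]. We know of no earlier result deciding the matter for exponential locations with ordered scales.

In this paper we determine the values of $k$ for which $\delta_k$ is admissible among all estimators:

| Class of losses | Estimating $\mu_1$ | Estimating $\mu_2$ |
|---|---|---|
| $\mathcal P$ or $\mathcal C$ | $k_{n_1}\le k<1$ | no $k$ |
| $\mathcal B$ | $0<k<1$ | $0<k<1$ |

Section 2 treats $\mu_1$ under families of convex losses, and Section 3 treats $\mu_2$. Section 4 concerns universal domination and also classifies a large family of nonlinear estimators. Section 5 covers censored samples and records, Section 6 gives a numerical illustration, and Section 7 concludes.

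## 2 Improved estimation of $\mu_1$

We begin with a comparison of affine equivariant estimators that holds for either population.

**Lemma 2.1.**

(i) For $m\ge2$ and $L\in\mathcal C$, the function $\beta\mapsto EL(U-\beta G_{m-1})$ is nonincreasing on $(-\infty,k_m]$. It is strictly decreasing there if $L\in\mathcal P$.

(ii) For $k\notin(0,1)$ and $r>0$,
$$P(|U-k_nV|>r)<e^{-r}\le P(|U-kV|>r).$$

**Proof.** Let $\beta>0$, $m\ge1$ and $\alpha=(1+\beta)^{-m}$. The variable $U-\beta G_m$ has a continuous log-concave density, equal to $\alpha e^{-r}$ for $r\ge0$. Its distribution function is therefore log-concave, with value $1-\alpha$ and slope $\alpha$ at $0$. Hence, for $r\ge0$,
$$P(U-\beta G_m>r)=\alpha e^{-r},\qquad P(U-\beta G_m<-r)\le(1-\alpha)e^{-r\alpha/(1-\alpha)}.\tag{2.1}$$

(i) Every $L\in\mathcal C$ is a nonnegative mixture of the losses $(|t|-r)_+$, $r\ge0$. For such a loss the derivative in $\beta$ is
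$$-(m-1)\{P(U-\beta G_m>r)-P(U-\beta G_m<-r)\}.$$
This is clearly negative for $\beta\le0$. For $0<\beta<k_m$ it is negative by (2.1), because $\alpha>1/2$.

(ii) The first inequality follows from (2.1) with $m=n-1$ and $\alpha=2^{-(n-1)/n}>1/2$. The second is immediate for $k\le0$. For $k\ge1$, note that $e^vP(V>v)$ is nondecreasing, so $P(kV>U+r)\ge e^{-r}P(kV>U)$. Now add $P(U>kV+r)=e^{-r}P(U>kV)$. ∎

For $L\in\mathcal K$, let $L'$ be the right derivative and put $D_L(g)=-EL'(U-g)$. This function is continuous and nondecreasing. It is strictly increasing on $[0,\infty)$, negative at $0$ and positive for large $g$. Hence $ED_L(bG_m)$ is continuous, strictly increasing and changes sign in each of $b>0$ and $m>0$. The equation
$$EL'(U-b_L(m)G_m)=0\tag{2.2}$$
thus defines a decreasing bijection $b_L$ of $(0,\infty)$. Since
$$\partial_kR_L(\delta_k)=(n-1)ED_L(kG_n),\tag{2.3}$$
the BAEE for $L$ has $k=b_L(n)$.

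**Example 2.1.** For squared error $b_L(m)=1/m$, and for absolute error $b_L(m)=k_m$. Up to our normalization, the constants $c_{01}$, $b_{01}$ and $b_{01}^*$ of [14] are $b_L(n_1)$, $b_L(N-1)$ and $b_L(N)$.

### 2.1 Common improvements over an affine equivariant estimator of $\mu_1$

For a nonempty family $\mathcal L\subset\mathcal K$, put
$$\underline b=\inf_{L\in\mathcal L}b_L(n_1),\qquad \bar b=\sup_{L\in\mathcal L}b_L(N),\qquad \tilde b=\sup_{L\in\mathcal L}b_L(N+1).$$

**Theorem 2.2.** Each of the following estimators $\mathcal L$-dominates $\delta_k$.

(i) If $k<\underline b$: the estimator $\delta_{\underline b}$.

(ii) If $k>\bar b$: the estimator equal to $X-\min\{kT,\bar b(T+T'+X')\}$ when $X'>0$, and to $\delta_k$ otherwise.

(iii) If $\mathcal L\subset\mathcal P$ and $k>\tilde b$: the estimator equal to $X-\min\{kT,\tilde b|X|\}$ when $X'>0$ and $X+T+X'+T'<0$, and to $\delta_k$ otherwise.

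**Proof.** Part (i) follows from (2.3). For the other parts, recall that reweighting a density by a nondecreasing factor cannot lower the mean of a nondecreasing function.

(ii) Condition on $T'/T=w$ and $X'/T=w'>0$. The density of $V$ is then proportional to
$$v^{N-2}e^{-v(1+\eta(w+w'))}\,1(\sigma w'v>\theta').$$
The conditional risk of $X-zT$ has derivative $E[VD_L(zV)\mid w,w']$ in $z$. This is a positive multiple of the mean of $D_L(zV)$ under a density proportional to $v^{N-1}e^{-v(1+w+w')}$ times a nondecreasing factor. That mean is at least $ED_L(zG_N/(1+w+w'))$, which is positive for $z>\bar b(1+w+w')$. So the truncation lowers the conditional risk whenever it acts, and it acts with positive probability.

(iii) Condition also on $X/T=-u$, where $u>1+w+w'$. This can occur only if $\theta<0$. The conditional density of $T$ is proportional to
$$t^{N-1}e^{t(u-1-\eta(w+w'))/\sigma}\,1(w't>\theta')\,1(ut<|\theta|).$$
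Thus $Z=X/\theta$ has a density on $(0,1)$ proportional to $\zeta^{N-1}$ times a nondecreasing factor.

The error of $X-z|X|$ is $|\theta|(1-(1+z)Z)$. Since $L$ is homogeneous, the derivative of the conditional risk in $z$ is at least a positive multiple of $-EL'(1-(1+z)Z^*)$, where $Z^*\sim Beta(N+1,1)$. Take $Z^*=G_{N+1}/(U+G_{N+1})$, which is independent of $U+G_{N+1}$. The last expression then has the sign of $ED_L(zG_{N+1})$, and is positive for $z>\tilde b$. Again the truncation lowers the conditional risk, and it acts with positive probability when $\theta<0$ and $\theta'\le0$. ∎

**Remark 2.1.** These are applications of Stein's method. For a single loss, (ii) is the construction of [14, Theorem 2.4], with $n_2X_{2(1)}$ in place of $X_{2(1)}$ as the conditional density requires. Part (iii) adapts the use of $X/T$ in [18]. The converse below is the main result of this section.

### 2.2 Two losses that exclude every improvement for $\mu_1$

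We construct a prior on the pair (loss, scale) for which $\delta_k$ is Bayes and whose tail in $\sigma$ is light. The restriction $\sigma_1\le\sigma_2$ then carries little information when $\sigma_2$ is large. In this subsection $c$ and $C$ denote positive constants depending only on $k$, the losses and the sample sizes.

**Lemma 2.3.** Let $L_0,L_1\in\mathcal K$ and $\ell>0$ satisfy $b_{L_0}(n)=k=b_{L_1}(n+\ell)$. Put $q(s)=\min(1,s^{-\ell})$. There are functions $\pi_0,\pi_1\ge0$ on $(0,\infty)$ such that $cq\le\pi_0+\pi_1\le Cq$ and
$$\sum_{j=0}^1E\big[VL_j'(U-kV)\,\pi_j(t/V)\big]=0\qquad\text{for all }t>0.\tag{2.4}$$

**Proof.** Write $(f*g)(t)=\int_0^\infty f(v)g(t/v)\,dv/v$ and $K_j(v)=v^ne^{-v}D_{L_j}(kv)$. Then (2.4) says that $K_0*\pi_0+K_1*\pi_1=0$.

Each $K_j$ changes sign once, from negative to positive. By hypothesis,
$$\int_0^\infty K_0(v)\frac{dv}v=\int_0^\infty v^\ell K_1(v)\frac{dv}v=0.$$
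Let $q_0=1_{(0,1]}$ and $q_1=q-q_0$. It follows that
$$J_0(t):=(K_0*q_0)(t)=\int_t^\infty K_0(v)\frac{dv}v,\qquad J_1(t):=-(K_1*q_1)(t)=t^{-\ell}\int_t^\infty v^\ell K_1(v)\frac{dv}v$$
are positive, are $O(t^n)$ at $0$, and decay exponentially at infinity.

Set $\pi_0=q_0*J_1$ and $\pi_1=q_1*J_0$. The $q_j$ are bounded, and $K_j,J_j\in L^1(dv/v)$. Fubini's theorem therefore gives
$$K_0*\pi_0+K_1*\pi_1=J_0*J_1-J_1*J_0=0.$$
Finally, $q*\min(J_0,J_1)\le\pi_0+\pi_1\le q*(J_0+J_1)$. The stated bounds follow from
$$\min(1,v^\ell)\le q(t/v)/q(t)\le\max(1,v^\ell).\tag{2.5}$$
∎

**Theorem 2.4.** Let $L_0,L_1\in\mathcal K$ and $k\ge b_{L_0}(n_1)$. Suppose that $\delta$ is no worse than $\delta_k$ under $\{L_0,L_1\}$. Then $\delta=\delta_k$ almost surely in each of the following cases:

(a) $\delta$ is shift equivariant and $k<b_{L_1}(n_1+n_2)$;

(b) $\delta$ is arbitrary and $k<b_{L_1}(n_1+2n_2)$.

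**Proof.** We have $ED_{L_0}(kG_n)\ge0>ED_{L_1}(kG_n)$. Replacing $L_0$ by a convex combination of $L_0$ and $L_1$, we may assume that $b_{L_0}(n)=k$. Define $\ell$ by $b_{L_1}(n+\ell)=k$. Then $\ell>n_2$ in case (a) and $\ell>2n_2$ in case (b). Take $\pi_0,\pi_1$ from Lemma 2.3 and write $\delta=X-T\phi$.

We prove (b) first, by a quantitative form of Blyth's method [1].

*Step 1: the integrated risk.* For small $\varepsilon,\tau>0$ put
$$a(\theta)=(1+\varepsilon|\theta|)^{-3/2},\qquad\omega(\sigma)=\min(1,\sigma)^\tau ,$$
so that $\int a=4/\varepsilon$. Hold $(Y,\xi)$ fixed. Integrate the resulting $L_j$-risk of $\delta$ minus that of $\delta_k$ against the finite measure $a(\theta)\omega(\sigma)\pi_j(\sigma)\,d\theta\,d\sigma/\sigma$ on $\mathbb R\times(0,\infty)$, and sum over $j$. Call the result $\Delta$.

The substitution $x=\theta+\sigma U$, $t=\sigma V$ gives
$$\Delta=\iint\{\Phi(\phi)-\Phi(k)\}\,a(x)\omega(t)q(t)\,dx\,\frac{dt}t ,$$
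where, for each $(x,t)$,
$$\Phi(z)=\sum_jE[L_j(U-zV)\,p_j\rho],\qquad p_j=\frac{\pi_j(t/V)}{q(t)},\qquad\rho=\frac{a(x-tU/V)\,\omega(t/V)}{a(x)\,\omega(t)} .$$
The function $\Phi$ is finite, convex and differentiable.

*Step 2: the slope of $\Phi$ at $k$.* Put $h=\varepsilon t+\tau$ and suppose that $h\le1/4$. Both $\rho$ and $1/\rho$ are at most
$$F(h)=(1+hU/V)^{3/2}e^{h|\log V|}.$$
As $F$ is convex and $F(0)=1$, we get $|\rho-1|\le4hF(1/4)$. Consequently
$$V|\rho-1|\le4h\,(U+V)^{3/2}(V^{-1/4}+V^{-3/4}).$$
By (2.5), $p_j\le C(1+V)^\ell$. By (2.4), $\Phi'(k)$ would vanish if $\rho$ were $1$. Since $V$ has a bounded density and $L_j'$ has polynomial growth,
$$|\Phi'(k)|\le Ch.\tag{2.6}$$

*Step 3: the curvature of $\Phi$.* Let $\psi(d)=\min(d^2,|d|)$. We claim that, for $h\le1/4$ and all real $z$,
$$\Phi(z)-\Phi(k)-(z-k)\Phi'(k)\ge c\,\psi(z-k).\tag{2.7}$$
The corresponding remainder of $L_j(U-zV)$ is nonnegative. We may therefore restrict the expectation to $1\le V\le2$, $U\le4k+1$. There $\rho$, $p_0+p_1$ and the density of $(U,V)$ are bounded below, and $p_j$ does not involve $U$.

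For $v\in[1,2]$, the convex function $z\mapsto\int_0^{4k+1}L_j(u-zv)\,du$ has second derivative
$$v^2\{L_j'(4k+1-zv)-L_j'(-zv)\}\ge L_j'(1)>0$$
for almost all $z\in(0,2k)$. Its remainder at $k$ is thus at least $c(z-k)^2$ on that interval, and by convexity at least $c\psi(z-k)$ everywhere. This proves (2.7).

By (2.6) and (2.7), there is a constant $h_0\in(0,1/4]$ such that
$$\Phi(z)-\Phi(k)\ge c\,\psi(z-k)-Ch^2\qquad(h\le h_0,\ z\in\mathbb R).\tag{2.8}$$

*Step 4: a lower bound for $\Delta$.* Take $\tau=\varepsilon^2\le h_0/2$. Since $\ell>2$,
$$\int_0^\infty h^2\omega(t)q(t)\,\frac{dt}t\le C(\varepsilon^2+\tau)\le C\varepsilon^2 .$$
Where $h>h_0$ we have $t>h_0/(2\varepsilon)$, and there we use $\Phi(\phi)\ge0$. In the original variables, the contribution of $\Phi(k)$ on this set is at most
$$\frac4\varepsilon\sum_jE\Big[L_j(U-kV)\int_{h_0/(2\varepsilon V)}^\infty\pi_j(\sigma)\frac{d\sigma}\sigma\Big]\le C\varepsilon^{\ell-1}.$$
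Together with (2.8), this yields
$$\Delta\ge cI_\varepsilon-C\varepsilon,\qquad I_\varepsilon=\iint_{h\le h_0}\psi(\phi-k)\,a(x)\omega(t)q(t)\,dx\,\frac{dt}t .\tag{2.9}$$

*Step 5: an upper bound for $\Delta$.* Fix $\theta'$. Let $E_H$ denote expectation over $(Y,\xi)$ when $\sigma_2=H\ge1$. The density of $Y$ is a constant times
$$H^{-n_2}(t')^{n_2-2}e^{-(x'-\theta'+t')/H}\,1(x'>\theta').$$
Hence $H^{n_2}E_Hf$ is nondecreasing in $H$ for every $f\ge0$.

At $\sigma_1=\sigma\le H$ the risk difference is nonpositive by hypothesis. At $\sigma_1=\sigma>H$ we compare with the permitted point $\sigma_1=\sigma_2=\sigma$. This shows that the $L_j$-risk of $\delta$ is at most $(\sigma/H)^{n_2}R_{L_j}(\delta_k)$. Therefore
$$E_H\Delta\le\frac C\varepsilon\int_H^\infty(\sigma/H)^{n_2}\sigma^{-\ell}\frac{d\sigma}\sigma\le\frac C\varepsilon H^{-\ell}.$$
Combining this with (2.9) gives
$$E_1I_\varepsilon\le H^{n_2}E_HI_\varepsilon\le CH^{n_2}(\varepsilon+\varepsilon^{-1}H^{-\ell}).$$

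Choose $\varepsilon=H^{-\ell/2}$ and let $H\to\infty$. The right side tends to $0$ because $\ell>2n_2$. Meanwhile $I_\varepsilon$ increases to $\iint\psi(\phi-k)q(t)\,dx\,dt/t$. So $\phi=k$ almost everywhere. As $\theta'$ was arbitrary, (b) follows.

*Case (a).* Now $\phi$ does not depend on $x$. Omit the integrations over $\theta$ and $x$, and take $\varepsilon=0$, so that $a=1$ and $h=\tau\le h_0$. Inequality (2.8) gives
$$\Delta\ge cI-C\tau,\qquad I=\int_0^\infty\psi(\phi-k)\,\omega(t)q(t)\,\frac{dt}t .$$
Step 5 gives $E_1I\le CH^{n_2}(\tau+H^{-\ell})$. Take $\tau=H^{-\ell}$, let $H\to\infty$, and use $\ell>n_2$. ∎

Theorems 2.2 and 2.4(a) give the following criterion. The improved estimators of $\mu_1$ proposed in [14] are all shift equivariant.

**Corollary 2.5.** Let $\mathcal L\subset\mathcal K$ and $k\notin\{\underline b,\bar b\}$. Some shift equivariant estimator $\mathcal L$-dominates $\delta_k$ if and only if $k<\underline b$ or $k>\bar b$.

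For the classes $\mathcal P$ and $\mathcal C$, no restriction on the competitor or on $k$ is needed.

**Theorem 2.6.** Let $\mathcal P\subset\mathcal L\subset\mathcal C$. For estimating $\mu_1$, the estimator $\delta_k$ is $\mathcal L$-admissible if and only if $k_{n_1}\le k<1$.

**Proof.** For every other $k$, Lemma 2.1 shows that $\delta_{k_{n_1}}$ dominates $\delta_k$. Now let $k_{n_1}\le k<1$, $m=n_1+2n_2$, $L_0(t)=|t|$ and $L_1(t)=|t|^p$. By (2.1),
$$\frac1pEL_1'(U-kG_m)\ge\frac{\Gamma(p)}{(1+k)^m}-k^{p-1}\frac{\Gamma(m+p-1)}{\Gamma(m)} .$$
The right side is positive for all large $p$, since $k<1$ and $\Gamma(m+p-1)/\Gamma(p)$ is a polynomial in $p$. For these $p$ we have $k<b_{L_1}(m)$, and Theorem 2.4(b) applies. ∎

**Corollary 2.7.** For each even $L\in\mathcal K$ there is a number $p_0=p_0(L,n_1,n_2)$ with the following property. If an estimator dominates the BAEE of $\mu_1$ under $L$, then for each $p\ge p_0$ its $|t|^p$-risk exceeds that of the BAEE at some parameter value.

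**Proof.** Lemma 2.1(ii) gives $b_L(n_1)<1$. Repeat the last proof with $L_0=L$ and $k=b_L(n_1)$. ∎

**Example 2.2.** Since $k_n\le1/n$, the squared error BAEE $X_{1(1)}-T_1/n_1^2$ is both $\mathcal P$-admissible and $\mathcal C$-admissible. For $n_1\ge3$, so are the UMVUE and the Pitman nearest equivariant estimator.

## 3 Improved estimation of $\mu_2$

For the second population the restriction bounds the scale from below. The truncation constant for absolute error then works for every even convex loss.

**Theorem 3.1.** For every real $c$, the estimator
$$X_{2(1)}-\max\Big\{cT_2,\ \frac{2^{1/(N-1)}-1}{n_2}\,(T_1+T_2)\Big\}\tag{3.1}$$
$\mathcal C$-dominates $X_{2(1)}-cT_2$. Under each loss in $\mathcal P$, its risk is strictly smaller at every parameter value.

**Proof.** Put $k=n_2c$. Given $T_1/T_2=w$, the variable $V$ is distributed as $G_{N-2}/(1+w/\eta)$. Both estimators therefore have conditional risks of the form $EL(U-\beta G_{N-2})$. Where they differ, passing to (3.1) raises $\beta$ from $k/(1+w/\eta)$ to
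$$k_{N-1}\frac{1+w}{1+w/\eta}\le k_{N-1}.$$
They differ for all large $w$. Apply Lemma 2.1(i) with $m=N-1$. ∎

**Example 3.1.** The choices $c=0$, $c=1/n_2^2$ and $c=1/(n_2(n_2-1))$ give common improvements over the maximum likelihood estimator, the squared error BAEE and the UMVUE. The estimator (3.1) has the Stein form of [14, Theorem 3.2]; the new point is that one constant serves all of $\mathcal C$.

## 4 Improved estimation under universal domination

In this section the target is either $\mu_1$ or $\mu_2$. An estimator $\delta$ is no worse than $\delta^0$ under $\mathcal B$ exactly when, at every parameter value,
$$P_\theta(|\delta-\theta|>r)\le P_\theta(|\delta^0-\theta|>r)\qquad\text{for all }r>0.\tag{4.1}$$
The next lemma shows that very large and very small $r$ together fix the upper tail of $\delta$.

**Lemma 4.1.** Fix $\sigma,\theta',\sigma'$. Suppose that $0<X-\delta^0\le Q$, where $Q$ is a function of $(T,Y)$ with $Ee^{Q/\sigma}<\infty$. If (4.1) holds for all $\theta$, then $\delta<X$ almost surely and
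$$P_\theta(\delta>z)\ge P_\theta(\delta^0>z)\quad\text{for all }z,\theta,\qquad\text{with equality for }z\ge\theta .\tag{4.2}$$

**Proof.** Take $\sigma=1$. Let $M$ be the product of the measure $e^{-x}dx$ on $\mathbb R$ and the law of $(T,Y,\xi)$. Then $P_\theta(A)=e^\theta M(A\cap\{x>\theta\})$. Let $\nu$ and $\nu_0$ be the images of $M$ under $\delta$ and $\delta^0$. Note that $\nu_0(z,\infty)\le e^{-z}$.

For $\theta=z-r$, inequality (4.1) gives
$$M(\delta>z,\ x>\theta)\le\nu_0(z,\infty)+e^{-z}e^rP(Q>r).$$
Letting $r\to\infty$, we obtain
$$\nu(z,\infty)\le\nu_0(z,\infty)<\infty .\tag{4.3}$$

Next let $f\ge0$ be continuous with compact support, and put $\chi=1(\delta<x)+\frac121(\delta=x)$. As $r\downarrow0$,
$$\frac1{2r}\int f(\theta)e^{-\theta}P_\theta(|\delta-\theta|\le r)\,d\theta=\int\frac1{2r}\int_{\delta-r}^{\delta+r}f(\theta)1(\theta<x)\,d\theta\,dM\longrightarrow\int f(\delta)\chi\,dM .$$
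Dominated convergence applies because $\nu$ is finite on bounded sets. For $\delta^0$ the limit is $\int f\,d\nu_0$. So (4.1) gives $\nu_0\le\tilde\nu\le\nu$, where $\tilde\nu$ is the image of $\chi M$ under $\delta$.

By (4.3) these three measures coincide. Thus $\delta<x$ holds $M$-almost everywhere. For $z\ge\theta$ it follows that
$$P_\theta(\delta>z)=e^\theta\nu(z,\infty)=P_\theta(\delta^0>z).$$
Subtracting these equal upper tails from (4.1), and using right continuity in $z$, gives (4.2) for $z<\theta$. ∎

### 4.1 Affine equivariant estimators

We allow any restriction $\sigma_1/\sigma_2\in\Lambda$. The order restriction is the case $\Lambda=(0,1]$.

**Theorem 4.2.** If $\Lambda$ has at least two points, then $\delta_k$ is $\mathcal B$-admissible if and only if $0<k<1$. If $\Lambda$ has one point, then no $\delta_k$ is $\mathcal B$-admissible.

**Proof.** Lemma 2.1(ii) disposes of $k\notin(0,1)$, so let $0<k<1$.

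*At least two points.* Let $\delta$ be no worse than $\delta_k$. Fix $(\theta',\sigma')$ and two permitted values $\sigma_a<\sigma_b$ of $\sigma$. Lemma 4.1 applies at both, with $Q=kT$. Fix $z$ and put
$$D=1(\delta>z)-1(\delta_k>z),\qquad \tilde X=X-z,\qquad \tilde S=\tilde X+T,\qquad\gamma=\sigma_a^{-1}-\sigma_b^{-1}.$$
Let $E$ denote expectation at $\theta=z$, $\sigma=\sigma_a$.

Conditioning on $\tilde X>r$ changes $\theta$ to $z+r$. The likelihood ratio of $\sigma_b$ to $\sigma_a$ is proportional to $e^{\gamma\tilde S}$, which is therefore integrable. Hence (4.2) gives
$$ED=0,\qquad E[D\,1(\tilde X>r)]\ge0\quad(r>0),\qquad E[De^{\gamma\tilde S}]=0 .$$
The function $g_R(x)=\exp(\gamma\min\{x+x/k,R\})$ is bounded and nondecreasing. So $\Xi_R=D\{g_R(\tilde X)-e^{\gamma\tilde S}\}$ has $E\Xi_R\ge0$.

On $\{\tilde S<R\}$ the expression in braces is positive exactly when $\tilde X>kT$, that is, when $\delta_k>z$. Thus $\Xi_R\le0$ on this set. On its complement $|\Xi_R|\le e^{\gamma\tilde S}$. Therefore
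$$E\big[|\Xi_R|;\tilde S<R\big]\le E\big[e^{\gamma\tilde S};\tilde S\ge R\big]\longrightarrow0\qquad(R\to\infty).$$
Since $\tilde X\ne kT$ almost surely, Fatou's lemma gives $D=0$ almost everywhere on $\{X>z\}$. On $\{X\le z\}$ both indicators vanish almost everywhere, by Lemma 4.1. Letting $z$ run over the rationals yields $\delta=\delta_k$ almost surely.

*One point.* Now $T+(\sigma/\sigma')T'=\sigma Z$ is a statistic, where $Z=V+V'\sim Gamma(N-2,1)$. Define $\tilde k\in(0,k)$ by
$$(1+\tilde k)^{N-2}=(1+k)^{n-1},$$
and let $\delta=X-\tilde k\sigma Z$. By (2.1), the errors of $\delta$ and $\delta_k$ have the same upper tail.

The events $A=\{U>\tilde kZ\}$ and $A_0=\{U>kV\}$ have equal probability, and each is independent of $U+Z$. Given $U+Z$, the events $A$ and $\{U>r\}$ are nested. Hence $P(A,\,U>r)\ge P(A_0,\,U>r)$. By lack of memory, this says
$$P(U-\tilde kZ>-r)\ge P(U-kV>-r),\qquad r>0 .$$
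The inequality is strict for some $r$, because $Ee^{(\tilde kZ-U)/k}<\infty=Ee^{(kV-U)/k}$. So $\delta$ $\mathcal B$-dominates $\delta_k$. ∎

### 4.2 A class of universally admissible estimators

We return to $\sigma_1\le\sigma_2$. Let $S=X+T$, the total of the target sample. Call a function of $(S,T,Y)$ *monotone* if it is nonincreasing in $T$ for fixed $(S,Y)$. The rearrangement used below is a conditional version of the monotonization of Karlin and Rubin [8].

**Theorem 4.3.** Let $\delta^0$ be a function of $(S,T,Y)$ with $0<X-\delta^0\le\kappa(T_1+T_2)$ for some $\kappa<1$. Then $\delta^0$ is $\mathcal B$-admissible if and only if it agrees almost everywhere with a monotone estimator.

**Proof.** Put $B(t)=t^{n-1}/\Gamma(n)$. The law of $(S,T)$ is $\sigma^{-n}e^{-(s-\theta)/\sigma}\,ds\,dB(t)$ on $0<t<s-\theta$. For an estimator $\delta\le X$ define
$$A_\delta(z;s,y)=\int_0^\infty P(\delta>z\mid s,t,y)\,dB(t)\le B((s-z)_+).$$
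Then
$$P_\theta(\delta>z)\le\sigma^{-n}E\int_\theta^\infty e^{-(s-\theta)/\sigma}\min\{A_\delta(z;s,Y),B(s-\theta)\}\,ds ,\tag{4.4}$$
with equality if $z\ge\theta$ or if $\delta$ is monotone.

Choose an open rectangle of scales inside $\{\kappa<\sigma_1/\sigma_2<1\}$. With the scales in this rectangle and the locations free, both $Y$ and $(X,T,Y)$ are complete. Lemma 4.1 applies there with $Q=\kappa(T_1+T_2)$.

*Sufficiency.* Let $\delta^0$ be monotone and let $\delta$ be no worse. By Lemma 4.1 we may take $\delta\le X$. Equality in (4.2) and (4.4) at $\theta=z$ gives
$$E\int_z^\infty e^{-s/\sigma}(A_\delta-A_{\delta^0})(z;s,Y)\,ds=0 .$$
Completeness of $Y$ and uniqueness of Laplace transforms give $A_\delta(z;\cdot)=A_{\delta^0}(z;\cdot)$ almost everywhere.

Now (4.4) gives $P_\theta(\delta>z)\le P_\theta(\delta^0>z)$ for all $\theta$, and (4.2) gives the reverse inequality. By completeness, $P(\delta>z\mid X,T,Y)=1(\delta^0>z)$ almost surely for every $z$. Hence $\delta=\delta^0$ almost surely.

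*Necessity.* Define the monotone estimator
$$\delta^*(s,t,y)=\sup\{z\in\mathbb Q:A_{\delta^0}(z;s,y)>B(t)\}.$$
The function $A_{\delta^0}$ is nonincreasing and right continuous in $z$, and tends to infinity as $z\to-\infty$. So $\delta^*$ is finite, $\delta^*\le X$, and $A_{\delta^*}=A_{\delta^0}$.

By (4.4), the estimator $\delta^*$ satisfies (4.2) at every parameter value, so it is no worse than $\delta^0$. If $\delta^0$ is $\mathcal B$-admissible, the two absolute errors must have the same law. Their upper tails agree, so the two estimators have the same law at every parameter value. Completeness, applied to $1(\delta^*>z)-1(\delta^0>z)$, gives $\delta^*=\delta^0$ almost everywhere. ∎

**Example 4.1.** The squared error Stein-type estimators of [21] and [14] are
$$X_{1(1)}-\frac1{n_1}\min\Big\{\frac{T_1}{n_1},\frac{T_1+T_2}{N-1}\Big\},\qquad X_{2(1)}-\frac1{n_2}\max\Big\{\frac{T_2}{n_2},\frac{T_1+T_2}{N-1}\Big\}.$$
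Both are monotone and satisfy the bound with $\kappa=1/2$, so both are $\mathcal B$-admissible. The estimator (3.1) is likewise $\mathcal B$-admissible whenever $c<1/n_2$.

## 5 Application to special sampling schemes

The proofs use only the representation (1.1) for each population. All results therefore hold for the schemes below, with $n_i$ replaced in (1.1) and in the constants by the number $r\ge2$ of failures or records observed from population $i$.

### 5.1 Type-II and progressive type-II censoring

Suppose that $m$ units are tested, the observed failure times are $Z_1<\dots<Z_r$, and $R_j$ survivors are withdrawn at the $j$-th failure. Take
$$\theta=m\mu_i,\qquad X=mZ_1,\qquad T=\sum_{j=1}^r(R_j+1)(Z_j-Z_1).$$
The normalized spacings are independent exponential variables, so (1.1) holds with $n=r$. Ordinary type-II censoring is the case $R_1=\dots=R_{r-1}=0$.

### 5.2 Record values

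Upper records $Z_1<\dots<Z_r$ have independent exponential increments. So (1.1) holds with $\theta=\mu_i$, $X=Z_1$, $T=Z_r-Z_1$ and $n=r$.

## 6 Numerical illustration

Let $n_1=n_2=10$. The squared error BAEE of $\mu_1$ is $X_{1(1)}-T_1/100$, so $k=0.1$. For $L(t)=t^p$ with $p$ even, expanding (2.2) shows that $b_L(m)-k$ has the sign of
$$s_p(m)=\sum_{j=0}^{p-1}\binom{m+j-1}j(-k)^j .$$
The values below are exact.

| Losses | Values | Common improvement over the BAEE | Theorem |
|---|---|---|---|
| $t^2,\ t^4$ | $s_4(20)=-0.44$ | A shift equivariant one exists | 2.2(ii) |
| $t^2,\ t^6$ | $s_6(20)=0.02046$, $s_6(21)=-0.0297$ | One exists, but none is shift equivariant | 2.2(iii), 2.4(a) |
| $t^2,\ t^{10}$ | $s_{10}(30)=0.01090056$ | None exists | 2.4(b) |

For $\mu_2$, the single estimator (3.1) with $c=1/100$ improves on the BAEE under all of these losses.

## 7 Conclusion

The value of the ordering $\sigma_1\le\sigma_2$ depends on how precisely the loss is specified. Under all even convex losses, or all power losses, it gives a common improvement over the BAEE of $\mu_2$ and none over the BAEE of $\mu_1$. Under all even bowl-shaped losses, the squared error BAEE of either location can be improved only when the ratio of the scales is known exactly. These classifications are complete and hold among all estimators.

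For an arbitrary family in $\mathcal K$, Corollary 2.5 settles the shift equivariant problem apart from two boundary values of $k$. Section 6 shows that other estimators can do strictly more. We have not determined their exact threshold. For a pair of power losses, Theorems 2.2(iii) and 2.4(b) place the critical gamma shape between $n_1+n_2+1$ and $n_1+2n_2$.

## References

1. Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.
2. Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.
3. Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70, 417–427.
4. Brown, L. D. and Hwang, J. T. (1989). Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Ann. Statist.* 17, 252–267.
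5. Garg, N. and Misra, N. (2022). A unified study for estimation of order restricted location/scale parameters under the generalized Pitman nearness criterion. arXiv:2209.10803.
6. Hwang, J. T. (1985). Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann. Statist.* 13, 295–314.
7. Hwang, J. T. G. and Peddada, S. D. (1994). Confidence interval estimation subject to order restrictions. *Ann. Statist.* 22, 67–93.
8. Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 272–299.
9. Kelly, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* 17, 937–940.
10. Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.
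11. Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Ann. Statist.* 22, 290–299.
12. Liu, Y. and Zhou, H. (2026). Pitman closest equivariant estimators under multivariate scale and location–scale models. arXiv:2609.16916.
13. Mondal, S. (2026). Improved estimation of positive powers of scale parameters of exponential distributions under a prior information. arXiv:2605.03754.
14. Patra, L. K., Petropoulos, C., Bajpai, S. and Garg, N. (2024). Estimating location parameters of two exponential distributions with ordered scale parameters. arXiv:2411.05487.
15. Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.
16. Rukhin, A. L. (1978). Universal Bayes estimators. *Ann. Statist.* 6, 1345–1351.
17. Rukhin, A. L. (1986). Admissibility and minimaxity results in the estimation problem of exponential quantiles. *Ann. Statist.* 14, 220–237.
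18. Rukhin, A. L. and Strawderman, W. E. (1982). Estimating a quantile of an exponential distribution. *J. Amer. Statist. Assoc.* 77, 159–162.
19. Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.
20. van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems.* Springer.
21. Vijayasree, G., Misra, N. and Singh, H. (1995). Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations. *Ann. Inst. Statist. Math.* 47, 287–307.
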